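# A PROJECTION METHOD WITH ORACLE COMPLEXITY LINEAR IN THE DIMENSION FOR PSEUDOMONOTONE EQUILIBRIUM PROBLEMS AND FIXED POINT PROBLEMS

Claude

*Autonomous unpublished manuscript*

*We study how many subgradients and operator values are needed to approximate a common solution, assumed to exist, of a pseudomonotone equilibrium problem and the fixed point problem of a pseudocontraction on a convex body in $\mathbb R^d$. The bifunction is convex in its second variable. For Hölder continuous data, we give a deterministic projection method which reduces both residuals to $\varepsilon$ with $O(d\log^2(1/\varepsilon))$ oracle calls, without the Lipschitz-type condition. If pseudomonotonicity is required only with respect to the solutions, which is what the usual linesearch proofs use, then the complexity for Lipschitz data is $\Theta(d^2\log^2(1/\varepsilon))$ when $d\ge5$ and $\varepsilon\le c_0d^{-6}$, even for randomized methods. Only oracle calls are counted.*

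**Keywords:** pseudomonotone equilibrium problem, fixed point problem, pseudocontractive operators, projection, oracle complexity.

**MSC2020:** 90C33, 47J25, 65K15, 68Q25.

## 1. Introduction

Let $C\subset\mathbb R^d$ be a convex body, that is, a compact convex set with nonempty interior, scaled so that $\operatorname{diam}C\le1$. Let $f:C\times C\to\mathbb R$ be a bifunction and $S:C\to C$ an operator. We consider the problem of finding $\tilde x\in C$ such that
$$f(\tilde x,y)\ge0\ \ \forall y\in C\qquad\text{and}\qquad S\tilde x=\tilde x.\tag{1}$$
The two conditions define the sets $Sol(f,C)$ and $Fix(S)$, whose intersection is denoted by $\Omega$. We call $x\in C$ an *$\varepsilon$-solution* if
$$g(x):=-\min_{y\in C}f(x,y)\le\varepsilon\qquad\text{and}\qquad\|x-Sx\|\le\varepsilon.$$
One *call* returns either a value $Sx$, or a value $f(x,y)$ together with a subgradient of $f(x,\cdot)$ at $y$.

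Equilibrium problems include convex minimization, variational inequalities and Nash games ([3]). Algorithms for them usually assume one of the following properties, each weaker than the preceding one:

(M1): $f$ is monotone, that is, $f(x,y)+f(y,x)\le0$ for all $x,y\in C$;

(M2): $f$ is pseudomonotone, that is, $f(x,y)\ge0$ implies $f(y,x)\le0$;

(M3): $f(y,q)\le0$ for all $y\in C$ and $q\in Sol(f,C)$.

Tran, Muu and Nguyen [16] and Nguyen, Strodiot and Nguyen [14] used linesearches to avoid the Lipschitz-type condition of Mastroeni [11]. Zhu, Yao and Postolache [17] combined a linesearch with the step of Ishikawa [9] and a viscosity term. They proved strong convergence for (1) in Hilbert space, with $f$ pseudomonotone and $S$ a Lipschitz pseudocontraction, but gave no rate. In their proof, (M2) enters through its consequence (M3); see [17, Proposition 3.1(ii)]. Deng, Hu and Fang [6] studied a linesearch method without monotonicity. All these methods solve a convex program involving $f$ at every iteration.

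In finite dimensions, cutting plane methods give bounds logarithmic in $1/\varepsilon$. Minimizing one Lipschitz convex function to high accuracy takes $\Theta(d\log(1/\varepsilon))$ calls ([13]). Nemirovski, Onn and Rothblum [12] treated monotone problems by averaging the test points with weights computed from the cuts. Anagnostides, Farina, Sandholm and Zhang [2] replaced averaging by extragradient cuts, for Lipschitz variational inequalities with a Minty solution. Soleymani, Farina and Jaillet [15] treated set-valued Minty inclusions through a resolvent oracle.

These approaches do not give a bound linear in $d$ for (1). The averaging argument needs (M1), whereas (M2) survives the multiplication of each $f(x,\cdot)$ by an arbitrary positive number. Testing whether a single point has small gap is itself a convex program, so a test at every cut leads to order $d^2$ calls. Moreover, the approximate fixed points of $S$ need not form a convex set.

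The purpose of this paper is to determine how the cost of (1) depends on the dimension. Assume that $f(x,x)=0$, that $f(x,\cdot)$ is convex, that $S$ is pseudocontractive and that $\Omega\ne\emptyset$. We prove two results.

* Under (M2), with Hölder continuous data, $O(d\log^2(1/\varepsilon))$ calls give an $\varepsilon$-solution which is, up to $\varepsilon$, as close to a prescribed point as $\Omega$ is (Theorem 3.1). Thus the whole problem costs no more than $O(\log(1/\varepsilon))$ convex minimizations.
* Under (M3), with Lipschitz data, $d\ge5$ and $\varepsilon\le c_0d^{-6}$, the complexity has exact order $d^2\log^2(1/\varepsilon)$ (Theorem 3.2). Hence every analysis that uses only (M3) loses a factor of order $d$.

Our method never tests the gap of a point. It first collects approximate fixed points whose convex hull, slightly enlarged, must contain an approximate equilibrium. It then locates one by projections in shrinking balls. The use of geometrically shrinking scales resembles the recursive regularization of Allen-Zhu [1].

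## 2. Preliminaries

We write $B(c,r)$ for a closed ball, $a^+=\max\{a,0\}$ and $a^-=\max\{-a,0\}$. The metric projection onto a nonempty closed convex set $K$ satisfies
$$\|P_Kc-p\|^2\le\|c-p\|^2-\|c-P_Kc\|^2,\quad\forall p\in K.\tag{2}$$
For a convex set $K\subset C$, put
$$\nu(K)=(\operatorname{vol}K/\operatorname{vol}C)^{1/d}.$$
Then $\nu$ is monotone under inclusion, and $\nu(q+\theta(K-q))=\theta\nu(K)$ for $q\in C$ and $\theta\in(0,1]$. For a convex body $D\subset C$, put $g_D(x)=-\min_{y\in D}f(x,y)$, so that $g=g_C$.

Let $A=I-S$. Note that $\|Ax\|\le1$ on $C$. The operator $S$ is *pseudocontractive* if
$$\langle Ax-Ay,x-y\rangle\ge0,\quad\forall x,y\in C.$$
Throughout, $S$ is continuous and pseudocontractive. We use the following assumptions on $f$:

(f1): $f(x,x)=0$ for all $x\in C$;

(f2): $f$ is continuous on $C\times C$;

(f3): $f(x,\cdot)$ is convex for all $x\in C$;

(f4): $f$ is pseudomonotone.

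Under these assumptions $\Omega$ is closed and convex, by Minty's lemma. By compactness, there is a function $\Delta:(0,1]\to(0,1]$ with $\Delta(t)\le t$ such that, for all $x,x',y\in C$,
$$\|x-x'\|\le\Delta(t)\ \Longrightarrow\ |f(x,y)-f(x',y)|\le t\ \text{ and }\ \|Ax-Ax'\|\le t.\tag{3}$$
We suppose that such a function is known. If $S$ and all the functions $f(\cdot,y)$ are Hölder continuous with exponent $\alpha\in(0,1]$ and constant $\kappa$, we take
$$\Delta(t)=\big(t/(1+\kappa)\big)^{1/\alpha}.\tag{4}$$
Put $h(t)=\frac12t^2\Delta(t/2)$. Then $h(t)\le t/4$.

**Lemma 2.1** ([7]). *Assume (f1)–(f3). Every nonempty compact convex set $D\subset C$ contains a point $p$ such that $f(p,y)\ge0$ for all $y\in D$.*

**Lemma 2.2** ([8, 13]).

(i) *If $K$ is a bounded convex set of positive volume with centroid $c$, then for every $w\in\mathbb R^d$,*
$$\operatorname{vol}\{y\in K:\langle w,y-c\rangle<0\}\le(1-1/e)\operatorname{vol}K.$$
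*Hence more than $3d\ln(1/\tau)$ successive cuts of this kind bring $\nu$ below $\tau$ times its initial value.*

(ii) *For a 1-Lipschitz convex function on $C$, the centre of gravity method finds a point whose value is within $\varepsilon$ of the minimum with $O(d\log(2/\varepsilon))$ values and subgradients.*

Part (i) of the next lemma is the extragradient cut of [2], taken at an Ishikawa point. Part (ii) is an analogue of the convex approximation property of nonexpansive maps [5].

**Lemma 2.3.** *Let $t\in(0,1]$ and $x\in C$.*

(i) *Suppose that $\|Ax\|>t$, and let $u=(1-\vartheta)x+\vartheta Sx$ with $\vartheta=\Delta(t/2)$. Then $\langle Au,x-u\rangle>h(t)$. Moreover, $\langle Au,y-x\rangle<0$ whenever $q\in Fix(S)$ and $\|y-q\|\le h(t)$.*

(ii) *Let $Z\subset C$ be nonempty and finite, with $\|Az\|\le h(t)/2$ for all $z\in Z$. If $dist(x,\operatorname{conv}Z)\le h(t)/2$, then $\|Ax\|\le t$.*

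*Proof.* (i) Since $\|u-x\|\le\vartheta$, we have $\|Au-Ax\|\le t/2$. Thus
$$\langle Au,x-u\rangle=\vartheta\langle Au,Ax\rangle\ge\vartheta\|Ax\|(\|Ax\|-t/2)>h(t).$$
As $Aq=0$, we also have $\langle Au,q-u\rangle\le0$. Therefore
$$\langle Au,y-x\rangle=\langle Au,y-q\rangle+\langle Au,q-u\rangle+\langle Au,u-x\rangle<0.$$

(ii) For $u\in C$ and $z\in Z$, we have $\langle Au,z-u\rangle\le\langle Az,z-u\rangle\le h(t)/2$. The left side is affine in $z$, so its bound extends to $\operatorname{conv}Z$. Hence $\langle Au,x-u\rangle\le h(t)$ for all $u\in C$. By (i), $\|Ax\|\le t$. □

## 3. Main results

Let $f$ satisfy (f1)–(f4). Fix $x_0\in C$ and $\varepsilon\in(0,1/2]$, and define the parameters

(C1) $m=\lceil\log_2(1/\Delta(\varepsilon/2))\rceil$;

(C2) $\varsigma=h(\varepsilon)/2$ and $\delta=h(\varsigma)$;

(C3) $\beta=\frac14\varepsilon\varsigma\,8^{-m}$ and $\eta=\Delta(\beta)$.

Note that $2^{-m}\le\Delta(\varepsilon/2)\le\varepsilon/2$ and $\delta\le\varsigma\le\varepsilon/8$.

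For $z\in\operatorname{int}C$, let $w_z$ be the subgradient of $f(z,\cdot)$ at $z$ returned by a call. By (f1),
$$f(z,y)\ge\langle w_z,y-z\rangle,\quad\forall y\in C.\tag{5}$$
For a finite set $Z\subset\operatorname{int}C$, define
$$W(Z)=\{y\in C:\langle w_z,y-z\rangle<0\ \ \forall z\in Z\}.$$
If $q\in C$ and $\langle w_z,q-z\rangle\le0$ for all $z\in Z$, then
$$q+\theta(W(Z)-q)\subset W(Z),\quad\forall\theta\in(0,1].\tag{6}$$
By (f4) and (5), this applies to every $q$ such that $f(q,z)\ge0$ for all $z\in Z$.

The algorithm uses the following procedure, where $\lambda\in(0,1]$.

**Search$(\lambda)$.** Set $K=C\cap B(x_0,\lambda)$ and $Z=\emptyset$. While $\nu(K)\ge\delta\eta$, let $c$ be the centroid of $K$ and proceed as follows.

* If $\|Ac\|>\varsigma$, put $u=c-\Delta(\varsigma/2)Ac$ and replace $K$ by $\{y\in K:\langle Au,y-c\rangle<0\}$.
* Otherwise, add $c$ to $Z$ and replace $K$ by $\{y\in K:\langle w_c,y-c\rangle<0\}$.

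The search *succeeds* if the final set $Z$ satisfies $\nu(W(Z))<\eta$. Checking this needs no call.

**Algorithm 3.1.**

*Step 1.* Run Search$(1)$ and set $[\underline\lambda,\overline\lambda]=[0,1]$. Repeat $m$ times: run the search at the midpoint of this interval, and move $\overline\lambda$ to the midpoint if it succeeds, or $\underline\lambda$ if it fails. Let $Z_0$ be the set produced by Search$(\overline\lambda)$. Put
$$D_0=(1-\varsigma)\operatorname{conv}Z_0+\varsigma C,\qquad j=1.$$

*Step 2.* Put $\rho_j=2^{-j-3}$ and choose $c\in D_{j-1}$.

*Step 3.* Set $Q=D_{j-1}\cap B(c,2\rho_j)$ and $Z=\emptyset$. While
$$\nu(W(Z)\cap Q)\ge\tfrac1{16}\eta\,\nu(D_{j-1}),$$
add the centroid of $W(Z)\cap Q$ to $Z$.

*Step 4.* If $\nu(W(Z)\cap D_{j-1})\ge\eta\,\nu(D_{j-1})$, replace $c$ by its projection onto the closure of $W(Z)\cap D_{j-1}$ and return to Step 3. Otherwise, set
$$Z_j=Z,\qquad D_j=D_{j-1}\cap B(c,4\rho_j).$$

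*Step 5.* If $j=m$, output $x=c$. Otherwise, increase $j$ by one and return to Step 2.

**Remark 3.1.** All the centroids lie in $\operatorname{int}C$, so the required subgradients exist. Since $\delta\le1/16$, Lemma 2.2(i) shows that each search, and each execution of Step 3, ends after at most $1+3d\ln(1/(\delta\eta))$ cuts. A cut uses at most two calls. No value of $f$ is used.

**Proposition 3.1.** *Suppose that $\Omega\ne\emptyset$. Then:*

(i) *Search$(\lambda)$ succeeds if $\lambda=1$ or $\lambda\ge dist(x_0,\Omega)+\delta$;*

(ii) *for each $j$, Step 3 is executed at most 256 times, and $D_j$ is a convex body with $\operatorname{diam}D_j\le2^{-j}$.*

*Proof.* (i) Let $q=P_\Omega x_0$, and let $K$ and $Z$ be the final sets. Put $V=q+\delta(W(Z)-q)$. Then
$$V\subset C\cap B(q,\delta)\subset C\cap B(x_0,\lambda).$$
By Lemma 2.3(i) with $t=\varsigma$, every cut made with $A$ retains $V$. By (6), every cut made with a subgradient retains $V$. Hence $V\subset K$, and $\delta\nu(W(Z))\le\nu(K)<\delta\eta$.

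(ii) By (i) and the update rule, Search$(\overline\lambda)$ succeeds. Thus $Z_0\ne\emptyset$, and $D_0\subset C$ is a convex body.

Suppose that $D=D_{j-1}$ is a convex body of diameter at most $2^{1-j}=16\rho_j$. Let $p\in D$ be given by Lemma 2.1. Consider a projection in Step 4, from $c$ to $c'$, and write $V=W(Z)\cap D$. Then $\nu(V)\ge\eta\nu(D)>0$. Since $Z\subset D$, inclusion (6) applies to $p$. Letting $\theta\to0$ gives $p\in\overline V$.

Inclusion (6) also applies to $c'\in\overline V$. If $\|c'-c\|\le\rho_j$, it follows that
$$c'+\tfrac1{16}(V-c')\subset W(Z)\cap D\cap B(c,2\rho_j)=W(Z)\cap Q.$$
This contradicts the stopping rule of Step 3. So $\|c'-c\|>\rho_j$, and (2) gives
$$\|c'-p\|^2<\|c-p\|^2-\rho_j^2.$$
Initially $\|c-p\|\le16\rho_j$, so there are fewer than 256 projections.

Finally, $D_j$ contains $c+\frac14(D-c)$ and has diameter at most $8\rho_j=2^{-j}$. □

The next proposition replaces averaging. It applies pseudomonotonicity to pairs of points neither of which need be a solution.

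**Proposition 3.2.** *Let $D'\subset D\subset C$ be convex bodies, $Z\subset\operatorname{int}C$ a finite set and $\theta\in(0,1]$. Suppose that*
$$\nu(W(Z)\cap D)<\eta\,\nu(D)\qquad\text{and}\qquad z+\theta(D-z)\subset D',\quad\forall z\in Z.$$
*Then $g_D(p)\le(g_{D'}(p)+\beta)/\theta$ for every $p\in D$.*

*Proof.* The set $p+\eta(D-p)$ lies in $D$, and it is too large to be contained in $W(Z)$. So there are $u\in D$ and $z\in Z$ such that
$$\|u-p\|\le\eta,\qquad\langle w_z,u-z\rangle\ge0.$$
By (5), $f(z,u)\ge0$. By (f4), $f(u,z)\le0$. Since $\eta=\Delta(\beta)$, we obtain $f(p,z)\le\beta$.

Choose $y\in D$ with $f(p,y)=-g_D(p)$. By (f3),
$$-g_{D'}(p)\le f\big(p,(1-\theta)z+\theta y\big)\le\beta-\theta g_D(p).\qquad□$$

We can now prove the upper bound.

**Theorem 3.1.** *Suppose that $f$ satisfies (f1)–(f4), $S$ is a continuous pseudocontraction and $\Omega\ne\emptyset$. Algorithm 3.1 makes $O(dm\ln(1/(\delta\eta)))$ calls, and its output satisfies*
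$$g(x)\le\varepsilon,\qquad\|x-Sx\|\le\varepsilon,\qquad\|x-x_0\|\le dist(x_0,\Omega)+\varepsilon.\tag{7}$$
*In the Hölder case (4), the number of calls is*
$$O\Big(\alpha^{-3}\,d\,\ln^2\frac{1+\kappa}{\varepsilon}\Big).$$
*The implied constants are absolute.*

*Proof.* There are $m+1$ searches and at most $256m$ executions of Step 3. The first count follows from Remark 3.1. In the case (4), put $L=\ln((1+\kappa)/\varepsilon)$. Then $m$, $\ln(1/\varsigma)$ and $\ln(1/\beta)$ are $O(L/\alpha)$, while $\ln(1/\delta)$ and $\ln(1/\eta)$ are $O(L/\alpha^2)$. This gives the second count.

The output belongs to $D_m\subset D_0$, so $dist(x,\operatorname{conv}Z_0)\le\varsigma$. Every $z\in Z_0$ satisfies $\|Az\|\le\varsigma=h(\varepsilon)/2$. Lemma 2.3(ii) yields $\|x-Sx\|\le\varepsilon$.

Either $\underline\lambda=0$ or Search$(\underline\lambda)$ failed. In both cases, Proposition 3.1(i) gives $\underline\lambda\le dist(x_0,\Omega)+\delta$. Since $Z_0\subset B(x_0,\overline\lambda)$,
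$$\|x-x_0\|\le\underline\lambda+2^{-m}+\varsigma\le dist(x_0,\Omega)+\varepsilon.$$

It remains to bound the gap. By Lemma 2.1, there is $p\in D_m$ with $g_{D_m}(p)=0$. Let $1\le j\le m$. The set $Z_j$ lies within $2\rho_j$ of the centre used to define $D_j$, and $\operatorname{diam}D_{j-1}\le16\rho_j$. Hence
$$z+\tfrac18(D_{j-1}-z)\subset D_j,\quad\forall z\in Z_j.$$
By Step 4 and Proposition 3.2,
$$g_{D_{j-1}}(p)\le8\big(g_{D_j}(p)+\beta\big).$$
Consequently, $g_{D_0}(p)+\beta\le(1+8+\dots+8^m)\beta\le2\cdot8^m\beta$.

Now apply Proposition 3.2 with $D=C$, $D'=D_0$, $Z=Z_0$ and $\theta=\varsigma$. Its hypotheses hold by the success of Search$(\overline\lambda)$ and the definition of $D_0$. We get
$$g(p)\le2\cdot8^m\beta/\varsigma=\varepsilon/2.$$
Since $\|x-p\|\le2^{-m}\le\Delta(\varepsilon/2)$, implication (3) gives $g(x)\le\varepsilon$. □

Repeating the algorithm recovers the viscosity limit of [17] in our setting, now with a rate for both residuals.

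**Corollary 3.1.** *Under the assumptions of Theorem 3.1, let $\psi:C\to C$ be a contraction and $y_0\in C$. Let $y_{n+1}$ be the output of Algorithm 3.1 for $x_0=\psi(y_n)$ and $\varepsilon=\varepsilon_n:=2^{-2^n}$. Then $y_n$ converges to the point $p=P_\Omega\psi(p)$. In the Hölder case, the $\varepsilon_n$-solution $y_{n+1}$ is reached after $O(d\,4^n)$ calls in total, with a constant depending only on $\alpha$ and $\kappa$.*

*Proof.* Let $\chi(\varepsilon)$ be the supremum of $\|x-P_\Omega x_0\|$ over all $x,x_0\in C$ satisfying (7). Every cluster point of such pairs as $\varepsilon\to0$ satisfies $x=P_\Omega x_0$. By compactness, $\chi(\varepsilon)\to0$. If $\rho<1$ is the contraction constant, then
$$\|y_{n+1}-p\|\le\rho\|y_n-p\|+\chi(\varepsilon_n),$$
so $y_n\to p$. The count follows by summing the bounds of Theorem 3.1. □

**Remark 3.2.** (a) The case $f(x,y)=\varphi(y)-\varphi(x)$, $S=I$ is convex minimization. At high accuracy it requires order $d\log(1/\varepsilon)$ calls [13, 4]. Thus, for fixed $\alpha$ and $\kappa\ge1$, Theorem 3.1 is optimal in this regime up to one factor $\log(1/\varepsilon)$.

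(b) The theorem extends to $k$ pseudocontractions satisfying (3). In the search, add $c$ to $Z$ only if all $k$ residuals are at most $\varsigma$, and otherwise cut with an operator that fails this test. The proof is unchanged, and a cut uses at most $k+1$ operator values.

Next, we show that (f4) cannot be weakened to (M3). Fix $\kappa\ge1$. Let $\mathcal M_d$ be the class of problems (1) in $\mathbb R^d$ such that:

* $f$ satisfies (f1), (f3) and (M3), and is 1-Lipschitz in each variable;
* $S$ is a $\kappa$-Lipschitz pseudocontraction, and $\Omega\ne\emptyset$.

For this class we use (4) with $\alpha=1$. The following method combines the linesearch cut of [16, 17] with the scheme of [2].

**Algorithm 3.2.**

*Step 0.* Set $K=C$.

*Step 1.* Let $c$ be the centroid of $K$. If $\|Ac\|>\varepsilon$, put $w=A(c-\Delta(\varepsilon/2)Ac)$ and go to Step 3.

*Step 2.* Find $y\in C$ minimizing $f(c,\cdot)$ within $\varepsilon/2$. If $f(c,y)\ge-\varepsilon/2$, output $c$. Otherwise, put $u=c+\frac\varepsilon4(y-c)$ and $w=w_u$.

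*Step 3.* Replace $K$ by $\{v\in K:\langle w,v-c\rangle<0\}$ and return to Step 1.

**Theorem 3.2.**

(i) *For every problem in $\mathcal M_d$ and $\varepsilon\in(0,1/2]$, Algorithm 3.2 finds an $\varepsilon$-solution with $O(d^2\ln^2(1/\varepsilon))$ calls. The constant depends only on $\kappa$.*

(ii) *There is an absolute constant $c_0>0$ with the following property. Let $d\ge5$ and $0<\varepsilon\le c_0d^{-6}$. Every randomized method which, for each problem in $\mathcal M_d$ and each choice of subgradients, finds an $\varepsilon$-solution with probability at least $1/2$ needs at least $c_0d^2\ln^2(1/\varepsilon)$ calls in the worst case. This holds even if $C$ is a box, $S=I$ and the solution is unique.*

For (ii), we hide the solution at a leaf of a binary tree of boxes. Each node provides a cut towards that leaf, but only after an independent convex problem has been solved. Fix positive integers $n,r$ and put $T=nr$.

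We first construct the convex problems. They are a variant of the nested interval functions of [13], analysed by sign guessing as in [4]. Let $E=[0,1]\times[-1,1]^n$. For $b\in\{-1,1\}^{n\times r}$ and $t=(\tau,z)\in E$, put $c_{ij}=\sum_{l\le j}b_{il}4^{-l}$, with $c_{i0}=0$, and
$$\varphi_{ij}(t)=4^{-j}\Big(\tfrac12\tau4^{-j}-b_{ij}(z_i-\tau c_{i,j-1})\Big),\qquad\Phi_b=\max_{i,j}\varphi_{ij}.$$
The function $\Phi_b$ is convex and 1-Lipschitz, with $|\Phi_b|\le1$ and $\Phi_b(0)=0$. As its subgradient, we select the gradient of the lexicographically first maximal piece.

Since $b_{ij}(c_{ir}-c_{i,j-1})\ge\frac234^{-j}$, the point $t_b=(1,c_{1r},\dots,c_{nr})$ satisfies
$$\Phi_b(t_b)\le-\mu,\qquad\mu:=16^{-r}/6.\tag{8}$$

**Lemma 3.1.** *Suppose that an initial segment of each row of $b$ has been exposed, and that the remaining entries are independent uniform signs. For any $t\in E$, the value and selected subgradient of $\Phi_b$ at $t$ can be determined by extending these segments, with at most two new entries exposed in expectation. Afterwards, either all of $b$ is exposed or $\Phi_b(t)\ge0$.*

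*Proof.* If the first hidden entry of row $i$ has index $j$, then
$$V_i=4^{-j}\Big(\tfrac12\tau4^{-j}+|z_i-\tau c_{i,j-1}|\Big)\ge0$$
is known. We have $\varphi_{ij}(t)\le V_i$, with equality for a known value of $b_{ij}$. Call this the stopping value, choosing $1$ if both values qualify. For $l>j$, the bound $|c_{i,l-1}-c_{i,j-1}|\le\frac434^{-j}$ gives
$$\varphi_{il}(t)\le4^{-j-1}\Big(\big(\tfrac18+\tfrac43\big)\tau4^{-j}+|z_i-\tau c_{i,j-1}|\Big)\le V_i.$$

Among the unfinished rows, take the first one with largest $V_i$ and expose its next entry. Stop if that entry has the stopping value. Otherwise, update $V_i$ and repeat while hidden entries remain. Each exposure stops the process with probability $1/2$.

If a stopping value occurs, the last exposed piece is nonnegative at $t$ and is at least as large as every hidden piece. It also precedes every hidden piece of equal value. Thus the exposed pieces determine the value and the selected subgradient. □

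We now construct the tree. For binary words $v$ of length $|v|\le T$, define boxes $R_v$ recursively. Put $R_\emptyset=[0,1]^n$. Obtain $R_{v0}$ and $R_{v1}$ by deleting the open middle third of $R_v$ in coordinate $1+(|v|\bmod n)$. With $\gamma=3^{-r-1}$, distinct boxes of the same level are at distance at least $3\gamma$.

Let $U_k$ be the union of the boxes of level $k$. For $s\in[0,1]^n$, put
$$H(s)=\min\Big\{T,\ \min_{1\le k\le T}\big[k-1+2T\big(1-dist(s,U_k)/\gamma\big)^+\big]\Big\}$$
and
$$\theta_v(s)=\begin{cases}\big(1-\big|H(s)-|v|\big|\big)^+,&\text{if }dist(s,R_v)<\gamma,\\0,&\text{otherwise.}\end{cases}$$
Given a word $\omega$ of length $T$ and a word $v\ne\omega$, let $\hat v$ be the shortest prefix of $\omega$ which is not a prefix of $v$.

**Lemma 3.2.**

(i) *For each $s$, we have $\sum_v\theta_v(s)=1$. At most two terms are nonzero, and if there are two, their words have consecutive lengths.*

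(ii) *Each $\theta_v$ is $(2T/\gamma)$-Lipschitz.*

(iii) *If $v\ne\omega$ and $\theta_v(s)>0$, then $dist(s,R_{\hat v})\ge\gamma/2$.*

*Proof.* (i) The numbers $\pi_k(s)=(1-|H(s)-k|)^+$, $0\le k\le T$, sum to one, and at most two consecutive ones are nonzero. If $k\ge1$ and $\pi_k(s)>0$, then $H(s)>k-1$, so $dist(s,U_k)<\gamma$. Hence exactly one box of level $k$ is at distance less than $\gamma$ from $s$. The same is true for $k=0$.

(ii) Each $\pi_k$ is $(2T/\gamma)$-Lipschitz. It suffices to consider $\|s-\tilde s\|<\gamma$ with $\theta_v(s)>0$. Then $\tilde s$ is farther than $\gamma$ from all other boxes of level $|v|$. By the proof of (i), $\theta_v=\pi_{|v|}$ at both points.

(iii) If $v$ is not a prefix of $\omega$, then $R_v$ lies in the sibling of $R_{\hat v}$. The distance in question is then at least $2\gamma$.

Otherwise, let $k=|v|<T$, so that $|\hat v|=k+1$. As $H(s)<k+1\le T$, there is $j\le k+1$ with $2T(1-dist(s,U_j)/\gamma)^+<T$. Thus $dist(s,U_j)>\gamma/2$, and $R_{\hat v}\subset U_j$. □

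*Proof of Theorem 3.2.* (i) Any output is an $\varepsilon$-solution. Fix $q\in\Omega$. A cut from Step 1 retains $B(q,h(\varepsilon))$, by Lemma 2.3(i).

For a cut from Step 2, we have $u\in\operatorname{int}C$, $\|w\|\le1$ and $f(u,y)<-\varepsilon/4$. By (5), $\langle w,u-y\rangle>\varepsilon/4$, and therefore $\langle w,c-u\rangle>\varepsilon^2/16$. By (5) and (M3), $\langle w,q-u\rangle\le0$. So this cut retains $B(q,\varepsilon^2/16)$.

It follows that $\nu(K)\ge\min\{h(\varepsilon),\varepsilon^2/16\}$ throughout. By Lemma 2.2, there are $O(d\ln(1/\varepsilon))$ cuts, and each costs $O(d\ln(1/\varepsilon))$ calls.

(ii) Put
$$n=\lfloor(d-2)/3\rfloor,\qquad r=\lfloor\ln(1/\varepsilon)/14\rfloor,\qquad X=[0,1]^n\times E\times E\times[0,1]^{d-3n-2}.$$
Write $x=(s,t^0,t^1,\zeta)\in X$, and let $s'$ denote the first block of $y\in X$.

Choose a word $\omega$ of length $T$, and a sign matrix $b(v)$ for every word $v$, independently and uniformly. Let $s^*$ be the centre of $R_\omega$, and put
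$$x^*=(s^*,0,0,0),\qquad\Psi_v(x)=\Phi_{b(v)}(t^{\,|v|\bmod2}),\qquad a_v(s)=s-P_{R_{\hat v}}s\quad(v\ne\omega).$$
Define $F_\omega(x,y)=\langle x-x^*,y-x\rangle$ and, for $v\ne\omega$,
$$F_v(x,y)=\Psi_v(y)-\Psi_v(x)+\frac4{\gamma^2}\,\Psi_v(x)^-\,\langle a_v(s),s'-s\rangle.\tag{9}$$
Finally, let
$$F(x,y)=\sum_v\theta_v(s)F_v(x,y).$$
This bifunction vanishes on the diagonal and is convex in $y$. Its subgradients are formed termwise from the selected subgradients.

*The solution and the gap.* Let $v\ne\omega$ and $\theta_v(s)>0$. Since $s^*\in R_{\hat v}$, Lemma 3.2(iii) gives
$$\langle a_v(s),s^*-s\rangle\le-\|a_v(s)\|^2\le-\gamma^2/4.$$
Hence, whenever $s'=s^*$,
$$F_v(x,y)\le\Psi_v(y)-\Psi_v(x)-\Psi_v(x)^-\le\Psi_v(y).\tag{10}$$
Taking $y=x^*$ yields
$$F(x,x^*)\le-\theta_\omega(s)\|x-x^*\|^2\le0.\tag{11}$$

By Lemma 3.2(i), the words with $\theta_v(s)>0$ use different copies of $E$. We may therefore choose $y$ with first block $s^*$ and with $t_{b(v)}$ in the block used by each such $v$. From (8) and (10),
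$$\theta_\omega(s)=0\quad\Longrightarrow\quad\min_{y\in X}F(x,y)\le-\mu.\tag{12}$$
Also $\theta_\omega(s^*)=1$, so $F(x^*,\cdot)=0$. By (11) and (12), $x^*$ is the unique solution and (M3) holds.

*Normalization.* We have $\operatorname{diam}X\le2\sqrt d$. Each $a_v$ is nonexpansive and has norm at most $\sqrt n$. It follows that every $F_v$ is bounded in absolute value by $13d/\gamma^2$ and is Lipschitz in each variable with that constant. In a difference $F(x,y)-F(\tilde x,y)$, at most four weights occur. By Lemma 3.2(ii), $F$ is Lipschitz in each variable with constant
$$\frac{13d}{\gamma^2}\Big(1+\frac{8T}\gamma\Big)\le\Lambda:=\frac{117\,dT}{\gamma^3}.$$
Set
$$C=\frac X{2\sqrt d},\qquad f(x,y)=\frac{F(2\sqrt d\,x,2\sqrt d\,y)}{2\sqrt d\,\Lambda},\qquad S=I.$$
This problem belongs to $\mathcal M_d$. We have $T\le d2^r$ and $1000^{-r}\ge\sqrt\varepsilon$. Thus, for $\varepsilon\le10^{-10}d^{-6}$,
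$$\frac\mu{2\sqrt d\,\Lambda}>10^{-5}d^{-3}1000^{-r}\ge\varepsilon.$$
By (12), every $\varepsilon$-solution has $\theta_\omega(s)>0$ in the coordinates of $X$, which we use from now on.

*Counting calls.* Consider a method making at most $N$ calls, and fix its random seed. Append a call at $(x,x)$, where $x$ is its output. Say that a call at $(x,y)$ is a *hit* if $\theta_\omega(s)>0$. A successful run contains a hit.

We simulate the run while exposing the random data gradually. At a call $(x,y)$, do the following for each of the at most two words $v$ with $\theta_v(s)>0$.

* Evaluate $\Psi_v$ at $x$ and at $y$ by Lemma 3.1.
* If $b(v)$ has just become fully exposed, declare $v$ *open*. Then expose successive letters of $\omega$ for as long as its exposed part is a prefix of $v$.

Abort the simulation as soon as at least $T/2$ letters of $\omega$ are exposed.

Before an abort, $\hat v$ is known for every open $v$. For an evaluated word that is not open, Lemma 3.1 gives $\Psi_v(x)^-=0$. Thus (9) and its subgradient can be computed from the exposed data. The simulation answers with these formulas, as if the call were not a hit. It agrees with the true run until the first hit or the abort.

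Every decision of the simulation depends only on exposed data. Hence the hidden symbols remain independent and uniform, conditionally on the past.

There are at most $4(N+1)$ evaluations, so at most $8(N+1)$ matrix entries are exposed in expectation. Each open word accounts for $T$ entries. The expected number of open words is therefore at most $8(N+1)/T$.

When a word is opened, each newly exposed letter of $\omega$ ends the exposure with probability at least $1/2$. So the expected total number of exposed letters is at most $16(N+1)/T$. By Markov's inequality,
$$\Pr(\text{abort})\le32(N+1)/T^2.$$

Before an abort, more than $T/2$ letters are hidden. A call gives positive weight to at most one word of length $T$, and the weights do not depend on $\omega$. So each call is a hit with conditional probability at most $2^{-T/2}\le5/T^2$. Altogether,
$$\Pr(\text{success})\le37(N+1)/T^2.$$
This bound persists after averaging over the seed. A method that succeeds with probability at least $1/2$ on every instance must have $N+1\ge T^2/74$.

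Finally, $n\ge d/7$ and $r\ge\ln(1/\varepsilon)/28$. Taking $c_0$ sufficiently small completes the proof. □

**Remark 3.3.** Our bounds concern calls in finite dimension. The geometric operations of Algorithm 3.1 need no further access to $f$ or $S$, but we have not estimated their arithmetic cost. We do not know whether the second logarithm in Theorem 3.1 is necessary. Nor do we know whether a bound linear in $d$ holds for the common solutions of two nonsmooth pseudomonotone bifunctions.
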